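# HOLDING TIMES AND THE LIMITS OF THE SLACK VARIABLE METHOD OF STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The slack variable algorithm of Kushner and Kelmanson "holds" a constraint as active while its slack is below a tolerance $v_n$. After numerical trials, Kushner and Lakshmivarahan recommended $v_n\equiv0$. We ask how long a constraint must be held for the method to be correct. The observations are finite differences with interval of order $n^{-\gamma}$, the noise is nondegenerate, and all parameters are powers of $n$. They determine a nominal holding time of $n^N$ steps.

If $N\le\gamma$, which includes the recommended setting, there is probability zero of converging to a given feasible point at which the constraint gradients are independent and the objective gradient is nonzero. If $N>1-\gamma$, the method can be trapped on the boundary of a one dimensional convex problem.

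If $\gamma<N\le1-\gamma$, it converges to a Kuhn-Tucker point. This requires bounded iterates, independent gradients of the held constraints, finitely many stationary points and a sign condition, which is automatic for one constraint.

Under the first two of these requirements, we also find the wrong limit for linear constraints and a strictly convex objective. For $N<\gamma$ and unit slack weight, it minimizes an explicit quadratic penalty function. For $N=\gamma$, one constraint and Gaussian noise, it minimizes an explicit barrier function.

## 1. Introduction

Part III of the report [1] compares several algorithms for minimizing a function under inequality constraints, when only noisy values of the function are available. The one that did best is Algorithm 4 of Kushner and Kelmanson [2]. It adds slack variables, projects the noisy gradient, and uses a penalty term to restore the resulting equalities. A constraint with slack at most $v_n$ is treated as active, and its slack is then raised slowly until it is released.

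According to [1, III, Section 5], the proof in [2] needs $\sum(a_n/v_n)^p<\infty$ for some $p$, where $a_n$ is the gain. That requirement is described there as a probably removable technicality, and $v_n\equiv0$ is recommended. We show that the requirement can be weakened but not removed. What matters is the length of a hold, and there are two thresholds. Short holds give infeasible limits. Very long holds permit multipliers of the wrong sign.

We know of no later analysis of this question. Recent work on related projection and multiplier methods treats equality constraints [3], [4], or treats inequalities with increasingly accurate gradient estimates [5]. Projected stochastic gradient methods have a sharp asymptotic theory, but they do not remain on the active constraints [6], [7]. Liu et al. [8] exhibit wrong equilibria caused by sampling the constraints; here the constraints are known exactly.

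Several ideas are borrowed. The use of limits of shifted interpolations comes from [1, I] and [9]. The line $N=\gamma$ is a "sticky boundary" scaling of the kind studied by Harrison and Lemoine [10]. Traps caused by insufficient excitation are known for other algorithms [11].

The algorithm is given in Section 2 and the theorems in Section 3. Section 4 develops the limit equations, and Sections 5 to 8 contain the proofs. An example is worked out in Section 9.

## 2. The Algorithm. Formulation

The problem is to minimize $f(x)$, $x\in R^r$, subject to $q_i(x)\le0$, $i\le s$. Let $\Phi(x)$ be the matrix with rows $q_{i,x}(x)'$, and put $G=\Phi\Phi'$. Fix a slack weight $b>0$ and a penalty weight $k>0$. For slacks $z\ge0$, set
$$\phi(x,z)=q(x)+bz,\qquad \phi_n=\phi(X_n,Z_n).$$
Write $u^\pm=\max(\pm u,0)$.

Constraint $i$ is *free* at step $n$ if $Z_n^i>v_n$, and *held* otherwise. The *mode* $D_n$ is the diagonal matrix with entry 1 for each free constraint and 0 for each held one. The observation is
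$$\delta Y_n=f_x(X_n)+\beta_n+\xi_n/2c_n,$$
where $\beta_n$ is the error of a central or one-sided difference quotient with interval $c_n$. Let $\lambda_n$ minimize $|\delta Y_n+\Phi(X_n)'\lambda|^2+b^2|D_n\lambda|^2$, and put $g_n=b\lambda_n+k\phi_n$. The algorithm [1, III, (5.1)–(5.3)] is
$$X_{n+1}=X_n-a_n[\delta Y_n+\Phi(X_n)'(\lambda_n+k\phi_n)],\tag{2.1}$$
$$Z^i_{n+1}=\begin{cases}(Z_n^i-a_ng_n^i)^+&\text{if } i \text{ is free},&\text{(a)}\\ Z_n^i+a_n(g_n^i)^-&\text{if } i\text{ is held and }\phi_n^i\le0,&\text{(b)}\\ Z_n^i+a_nw_n&\text{if } i\text{ is held and }\phi_n^i>0.&\text{(c)}\end{cases}\tag{2.2}$$
It starts at an index $n_0\ge1$. Let $E_n$ and $P_n$ denote conditioning on all that precedes $\xi_n$.

**(A1)** $f$ and $q$ are continuously differentiable, and
$$a_n=An^{-\alpha},\quad c_n=Cn^{-\gamma},\quad w_n=Wn^{-\omega},\quad v_n=Vn^{-\nu},$$
where $0<2\gamma<\alpha\le1$, $V\ge0$, and the other constants are positive.

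**(A2)** $E_n\xi_n=0$, $E_n\xi_n\xi_n'\ge\sigma_0^2I$ for some $\sigma_0>0$, and $E_ne^{|\xi_n|}$ is bounded by a constant.

**(A3)** $\mathcal X$ is a compact set, and $J$ is a set of constraints whose gradients are linearly independent at each point of $\mathcal X$.

Let $\Omega_0$ be the event that, for all large $n$, $X_n\in\mathcal X$ and only constraints in $J$ are held. If $J$ contains all the constraints, this is just a boundedness condition like (12) of [1, I].

**The holding time.** Put $d_n=a_n/c_n$, the size of a noisy step, and $\ell_n=a_n/c_n^2$. When a constraint becomes held, its slack is typically about $\min(v_n,d_n)$ below the tolerance. Under rule (c), the gap closes by $a_nw_n+v_n-v_{n+1}$ per step. The ratio of these two quantities is of order $n^N$, where
$$N=\min(\alpha+\omega,\,1+\nu)-\max(\nu,\,\alpha-\gamma).\tag{2.3}$$
Set $N=-\infty$ if $V=0$, and define
$$h_n=v_n/(d_nw_n).$$
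Checking the cases $\nu\ge\alpha-\gamma$ and $\nu<\alpha-\gamma$ gives the following. If $N<\gamma$, then $h_n\to0$. If $N=\gamma$, then $h_n$ is a positive constant. If $N>\gamma$, then $h_n$ grows like a power of $n$. Write $h=\lim h_n$.

**Stationary points.** Call a feasible $x\in\mathcal X$ *stationary* if $f_x(x)+\Phi(x)'\mu=0$ for some $\mu$ supported on the active constraints in $J$. This $\mu$ is unique. If $\mu\ge0$, then $x$ is a Kuhn-Tucker point.

A mode $D$ is *admissible* if it holds only constraints in $J$. For such a mode, $G+b^2D$ and $G+bD$ are positive definite on $\mathcal X$. Define
$$\Lambda_D=(G+b^2D)^{-1}\Phi,\qquad \Pi_D=I-\Phi'\Lambda_D,\qquad \lambda_D=-\Lambda_Df_x .$$
Then $\lambda_n=-\Lambda_{D_n}(X_n)\delta Y_n$, and
$$\Phi\Pi_D=b^2D\Lambda_D,\qquad f_x'\Pi_Df_x=\min_\lambda\{|f_x+\Phi'\lambda|^2+b^2|D\lambda|^2\}.\tag{2.4}$$

The last two assumptions are used only in Theorem 3.2.

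**(A4)** There are finitely many stationary points.

**(A5)** If the multiplier $\mu$ of a stationary point $\bar x$ has a negative component, then there is an $i$ with $\mu^i<0$ and the following property: $\lambda_D^i(\bar x)<0$ for every admissible $D$ which leaves $i$ free and holds only constraints active at $\bar x$.

**Discussion of (A5).** At a stationary point, (2.4) gives $b^2\mu'D\lambda_D=f_x'\Pi_Df_x$. If $\mu$ has only one nonzero component and that constraint is free, the right side is positive by (A3). So (A5) holds at such points, and in particular whenever $s=1$. If all $s$ gradients are independent, then $\lambda_D(\bar x)\to\mu$ as $b\to0$. So under (A4), (A5) then holds for all small $b$.

## 3. Theorem Statements

**Theorem 3.1.** *Assume (A1) to (A3), and let $N\le\gamma$. Then w.p.1 on $\Omega_0$, $X_n$ does not converge to a feasible point at which $f_x\ne0$.*

In particular, let $\theta$ be feasible with $f_x(\theta)\neq0$, and let all the constraint gradients be independent at $\theta$. Taking a small ball for $\mathcal X$ gives $P\{X_n\to\theta\}=0$, with no boundedness assumption.

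**Theorem 3.2.** *Assume (A1) to (A4), and let $N>\gamma$. Then w.p.1 on $\Omega_0$, $X_n$ converges to a stationary point. If also $N\le1-\gamma$ and (A5) holds, the limit is a Kuhn-Tucker point.*

**Theorem 3.3.** *Assume (A1), and let $N>1-\gamma$. Take $r=s=1$, $f(x)=(1+(x+1)^2)^{1/2}$ and $q(x)=x$, so that the only Kuhn-Tucker point is $-1$. Let the $\xi_n$ be independent $N(0,\sigma^2)$, $\sigma>0$. Start from $X_{n_0}=1$, $Z_{n_0}=0$. Then $P\{\liminf X_n\ge0\}\to1$ as $n_0\to\infty$.*

Thus neither end of the range $\gamma<N\le1-\gamma$ can be moved. The holding time should be much larger than $1/c_n$, and at most of order $nc_n$.

**Remark.** The informal reason is this. After a release, the slack is a random walk with steps $d_n$ and drift of order $a_n$. If the multiplier is positive, the walk returns after about $1/c_n$ steps on average. Each return adds to $\phi_n$, and the holds must be long enough for the penalty term to remove these additions. If the multiplier is negative, the walk escapes with probability about $c_n$. Escape is then certain only if $\sum c_nn^{-N}=\infty$.

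The next two theorems say where the iterates go when the holds are too short.

**Theorem 3.4.** *Assume (A1) to (A3), and let $N<\gamma$. The following hold w.p.1 on $\Omega_0$.*

*(a) If $X_n\to\bar x$, then $Z_n$ converges to some $\bar z\ge0$, and at $(\bar x,\bar z)$*
$$f_x+k\Phi'(I+G/b^2)\phi=0,\qquad (I+G/b)\phi\ge0,\qquad \bar z'(I+G/b)\phi=0 .$$

*(b) If the $q_i$ are affine, $f$ is strictly convex and $b=1$, then $X_n$ converges to the minimizer of*
$$f(x)+\frac k2\min_{z\ge0}\,(q(x)+z)'(I+G)(q(x)+z).$$

For $s=1$, part (a) gives the violation $q(\bar x)^+=b^2\mu/[k(b^2+G)]$, where $f_x+\mu q_x=0$ at $\bar x$.

**Theorem 3.5.** *Assume (A1) to (A3), and let $N=\gamma$. Let $s=1$, let $q$ be affine with $G>0$, and let $f$ be strictly convex. Let $\xi_n$ be $N(0,\sigma^2I)$ and independent of the past. Put*
$$H=\frac{b\sigma\sqrt G}{2\sqrt2\,(G+b^2)},\qquad \eta=\frac{hk}H,\qquad u_*=\frac b{\eta G},$$
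$$\psi(u)=k\Big(1+\frac G{b^2}\Big)\frac{u(1+\eta u)}{1-u/u_*}.$$
*Define $\Psi(u)=\int_0^u\psi$ for $0\le u<u_*$, and $\Psi(u)=\infty$ for $u\ge u_*$. Then w.p.1 on $\Omega_0$, $X_n$ converges to the minimizer of $f+\Psi(q^+)$.*

The function $\Psi$ has a logarithmic barrier at $u_*$. It tends to a quadratic penalty as $h\to0$, and to the hard constraint as $h\to\infty$.

**Remark.** The condition quoted from [2] amounts to $\nu<\alpha$, and was derived there for direct gradient observations. With finite differences, the condition $N>\gamma$ reads $\nu<\alpha-\gamma+\omega$. So smaller tolerances are allowed when $\omega>\gamma$, while $\nu<\alpha$ alone is not enough when $\omega<\gamma$. The other condition, $N\le1-\gamma$, is automatic if $\sum a_nw_n=\infty$.

## 4. Limit Paths

Assume (A1) to (A3), and work on $\Omega_0$. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line.

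Put $t_n=\sum_{l<n}a_l$. A *window* is a block of indices $n\le l\le m$ with $t_m-t_n\le T$, for fixed $T$. The ratio $m/n$ is then bounded, so each parameter sequence changes by a bounded factor in a window.

Conditional estimates are understood to be multiplied by the indicator that $X_n\in\mathcal X$ and $D_n$ is admissible. Once $Z_n$ is shown to be bounded, that bound is included as well. On $\Omega_0$ this affects only finitely many terms.

Three facts will be used repeatedly. First, $|\xi_n|\le2\log n$ eventually, by (A2).

Second, let $M_l$ be martingale differences with $\|M_l\|_p\le K_pd_l$ for each $p$. Over a window starting at $n$, $\sum d_l^2\le K\ell_n$, which is a negative power of $n$. Burkholder's inequality and the Borel-Cantelli lemma give
$$\sup_{m:\,t_m-t_n\le T}\Big|\sum_{l=n}^mM_l\Big|\to0\quad\text{w.p.1}.\tag{4.1}$$

Third, for $i\in J$ the $i$th row of $\Lambda_D$ never vanishes. To see this, let $y=(G+b^2D)^{-1}e_i$ and suppose that $\Phi'y=0$. Then $b^2Dy=e_i$. So $y$ is nonzero and supported on $J$, contrary to (A3).

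It follows that, while $Z_n$ is bounded, $a_ng_n^i=d_n\zeta_n+O(a_n)$. Here $\zeta_n$ has conditional mean zero, variance at least $\kappa$, and bounded fourth moment. Hence $E_n\zeta_n^+=E_n\zeta_n^-\ge\kappa$, and for large $n$
$$P_n\{a_ng_n^i\ge\kappa d_n\}\ge\kappa,\qquad P_n\{a_ng_n^i\le-\kappa d_n\}\ge\kappa .\tag{4.2}$$

Define the *push* $F_n\ge0$ by
$$Z_{n+1}=Z_n-a_nD_ng_n+F_n .$$
For a free constraint it is the amount added by the truncation at zero. For a held one it is the whole increment.

Interpolate $X_n$, $Z_n$, the cumulative push and the time spent in each mode, on the time scale $t_n$. A *limit path* is a locally uniform limit, on $(-\infty,\infty)$, of shifts of these functions by times tending to infinity. Cumulative quantities are measured from the new origin.

**Lemma 4.1.** *W.p.1 on $\Omega_0$, $Z_n$ is bounded and every sequence of shifts has a convergent subsequence. Limit paths are Lipschitz. Let $R(t)\ge0$ be the rate of push, $p_D(t)$ the share of mode $D$, and $\bar D=\sum p_DD$. Then a.e.*
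$$\dot x=-\sum p_D\Pi_Df_x-k\Phi'\phi,\qquad \dot z=-\sum p_DD(b\lambda_D+k\phi)+R,\tag{4.3}$$
$$\dot\phi=-k(G+b\bar D)\phi+bR.\tag{4.4}$$
*Where $z^i>0$, we have $R^i=0$ and $\bar D_{ii}=1$.*

**Proof.** If $Z^i_n$ exceeds a large constant $K_1$, then $i$ is free and $E_ng^i_n\ge1$. By (4.1), $Z_n^i$ can then rise by only $o(1)$ within a unit window. It falls by at least $1-o(1)$ over a whole unit window spent above $K_1$. So $\limsup Z_n^i\le K_1$, and all steps are $O(d_n\log n)$.

If $F_l^i>0$, then $Z^i_{l+1}\le v_l+Kd_l\log l=o(1)$. Sum the recursion for $Z^i$ from $n$ up to the last such $l$ before $m$. With (4.1), this gives
$$\sum_{n\le l<m}F_l^i\le K(t_m-t_n)+o(1).$$
Thus all the interpolations are asymptotically Lipschitz, and the Arzelà-Ascoli theorem applies.

Since $\beta_n\to0$ and the martingale terms vanish by (4.1), the limits satisfy (4.3). Equation (4.4) follows from $\dot\phi=\Phi\dot x+b\dot z$ and the first identity in (2.4). The last assertion holds because pushes and holds occur only at slacks that are $o(1)$. Q.E.D.

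Each limit point of $(X_n,Z_n)$ is the value at time zero of a limit path. By diagonalization, limits of shifts of a limit path are again limit paths. We note two consequences.

**(L1)** *If $\phi^iR^i\le0$ a.e. for each $i$, then $\phi\equiv0$ and $R=0$ a.e.*

Indeed, (4.4) gives $(|\phi|^2)^{\cdot}\le-\kappa|\phi|^2$, and $\phi$ is bounded on the whole line. So $\phi\equiv0$, and then $R=0$ by (4.4).

**(L2)** *Let $\mathcal E(x,z)\ge\mathcal E_*$ be continuous and nonincreasing along limit paths. Suppose that it equals $\mathcal E_*$ on each limit path along which it is constant. Then it equals $\mathcal E_*$ on all limit paths.*

Indeed, a limit of shifts toward $-\infty$ is a limit path on which $\mathcal E$ is constantly equal to its supremum along the original path.

**Trials.** Call step $n$ a *trial* for $i$ in either of two cases:

- rule (b) is used;
- $i$ is free and $Z^i_n\le v_{n-1}+a_{n-1}w_{n-1}$.

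The step that follows a maximal run of uses of rule (c) is a trial. If $v_n/(a_nw_n)=o(n)$, then a run starting at a large $n$ has length at most
$$1+2v_n/(a_nw_n).\tag{4.5}$$
This is because each step of the run adds at least $a_nw_n/2$ to the slack.

**Lemma 4.2.** *W.p.1 on $\Omega_0$, every limit path satisfies the following a.e.*

*(i) If $N\le\gamma$, then $1-\bar D_{ii}\le KhR^i$.*

*(ii) If $N>\gamma$, then $R^i=0$ where $\phi^i>0$.*

**Proof.** Only $i\in J$ need be considered.

(i) Here $v_n=h_nw_nd_n=o(d_n)$. So at a trial $Z_n^i=o(d_n)$, and (4.2) gives $E_nF_n^i\ge\kappa d_n$. By (4.1), over a window,
$$\sum_{\rm trials}d_n\le K\sum F_n^i+o(1).$$
Each held step is a trial or belongs to a run that ends in one. Since $v_n/(a_nw_n)=h_n/c_n=o(n)$, the bound (4.5) applies and gives
$$\sum_{\rm held}a_n\le K\sum_{\rm trials}(c_n+h_n)d_n+o(1).$$
Combine the two inequalities and pass to the limit.

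(ii) Take a compact interval on which $\phi^i>0$. In the corresponding windows, rule (b) is eventually not used. Rule (c) contributes $O(w_n)$ to the total push.

A truncation contributes at most $Kd_n\log n$ and leaves the slack at zero. The slack must then climb above the tolerance before another truncation can occur, and this takes time at least $\kappa v_n/w_n$. So the truncations contribute at most
$$Kd_n\log n\,(1+w_n/v_n)=K(d_n+1/h_n)\log n\to0 .$$
Q.E.D.

## 5. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Let $X_n$ converge to a feasible $\bar x$, and take a limit path. Then $x(t)\equiv\bar x$. The rate $R^i$ can be positive only where $z^i=0$, and there $\phi^i=q_i(\bar x)\le0$. By (L1), $\phi\equiv0$ and $R=0$.

Lemma 4.2(i) now gives $\bar D=I$, so (4.3) reduces to $\Pi_If_x(\bar x)=0$. Since $\Pi_I=(I+\Phi'\Phi/b^2)^{-1}$, we get $f_x(\bar x)=0$. Q.E.D.

**Proof of Theorem 3.2.**

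1°. *Convergence.* By Lemma 4.2(ii) and (L1), every limit path has $\phi\equiv0$ and $R=0$. Hence $\phi_n\to0$, the path $x(t)$ is feasible, and the modes with $p_D(t)>0$ hold only active constraints. Also
$$\frac{d}{dt}f(x)=-\sum p_Df_x'\Pi_Df_x .$$
By (2.4), $f$ is nonincreasing along the path. It is strictly decreasing near any time at which $x(t)$ is not stationary.

Suppose that $\liminf f(X_n)<l<l'<\limsup f(X_n)$. By (A4) we may assume that $l$ is not the value of $f$ at a stationary point. Shift to the last passage of level $l$ before each of infinitely many upcrossings of $[l,l']$. A resulting limit path has $f(x(0))=l$. Being Lipschitz, it needs a positive time to reach $l'$, so $f(x(t))\ge l$ for small $t>0$. This contradicts the strict decrease.

So $f(X_n)$ converges, and all limit paths consist of stationary points. Since these are finite in number and $X_{n+1}-X_n\to0$, the sequence $X_n$ converges.

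2°. *A constraint with the wrong sign.* Now let $N\le1-\gamma$ and assume (A5). Fix a stationary $\bar x$ whose multiplier has a negative component, and let $i$ be given by (A5). We must show that $\Omega_1=\Omega_0\cap\{X_n\to\bar x\}$ is null. From here on, "free", "held" and "trial" refer to $i$.

On $\Omega_1$, limit paths have $z^i\equiv0$. So $\sum p_DD_{ii}\lambda^i_D(\bar x)=0$ by (4.3), and (A5) forces $\bar D_{ii}=0$. Thus the held share of each unit window tends to 1. It follows that
$$\sum_{\rm held}n^{-N-\gamma}=\infty\quad\text{on }\Omega_1.\tag{5.1}$$

3°. *A submartingale.* By (A5), there is a neighborhood of $(\bar x,-q(\bar x)/b)$ in which $E_n(-g_n^i)\ge\kappa$ at free steps, for large $n$. Fix a large $n_1$. Stop at the first $n\ge n_1$ at which the state is outside this neighborhood, or $X_n\notin\mathcal X$, or $D_n$ is not admissible. On $\Omega_1$, stopping never occurs if $n_1$ is large enough. So it suffices to contradict (5.1) on the event of no stopping.

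For small $\varepsilon>0$ and $y_0\ge0$, put
$$y_n=\varepsilon(Z_n^i-v_n)/\ell_n,\qquad S(y)=\begin{cases}1-e^{-y},&y\ge0,\\ \tfrac12\max(y,-y_0),&y<0.\end{cases}$$
The function $S$ is bounded, nondecreasing and 1-Lipschitz. It satisfies $S(y)\ge1-e^{-y}+y^-/2$ for all $y$.

At a free step, $y_n>0$. Since $v_n$ and $\ell_n$ decrease, $y_{n+1}\ge y_n+u_n$, where $u_n=-\varepsilon a_ng^i_n/\ell_{n+1}$. We have
$$E_nu_n\ge\kappa\varepsilon c_n^2,\qquad E_nu_n^2e^{|u_n|}\le K\varepsilon^2c_n^2 .$$
Fix $\varepsilon$ so small that these imply $E_ne^{-u_n}\le1$. Then, at free steps,
$$E_nS(y_{n+1})\ge S(y_n)+\tfrac12E_n(y_n+u_n)^- .\tag{5.2}$$
At a free trial, $y_n=o(c_n)$, so the last term is at least $\kappa c_n$ by (4.2).

At a held step,
$$y_{n+1}=y_n\ell_n/\ell_{n+1}+\varepsilon(F^i_n+v_n-v_{n+1})/\ell_{n+1}.\tag{5.3}$$

4°. *The case $\nu>\alpha-\gamma$.* Take $y_0=0$. Then $S(y_n)=0\le S(y_{n+1})$ at held steps. At a held trial $y_n=o(c_n)$, because $v_n=o(d_n)$. So (4.2) and (5.3) give $E_nS(y_{n+1})\ge\kappa c_n$ there.

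Thus the stopped $S(y_n)$ is a bounded submartingale which gains at least $\kappa c_n$ in conditional mean at every trial. Hence $\sum_{\rm trials}c_n<\infty$ w.p.1 on the event of no stopping.

In this case $N=\alpha+\omega-\nu<1$, so the runs in (4.5) have length $O(n^N)$. Therefore
$$\sum_{\rm held}c_nn^{-N}\le K+K\sum_{\rm trials}c_n<\infty,$$
contrary to (5.1).

5°. *The case $\nu\le\alpha-\gamma$.* Put $\rho_n=(a_nw_n+v_n-v_{n+1})/\ell_n$. By (2.3), $\rho_n$ is of order $n^{-N-\gamma}$. In particular, $\rho_n\ge\kappa/n$.

Suppose that $-y_0\le y_n\le0$. The first term in (5.3) is at least $y_n-Ky_0/n$. The second term is nonnegative. It is at least $\varepsilon\rho_n$ under rule (c), and by (4.2) the same is true with conditional probability at least $\kappa$ under rule (b). Since $S$ has slope at least $1/e$ on $[-y_0,1]$,
$$E_nS(y_{n+1})-S(y_n)\ge\kappa\rho_n-Ky_0/n .$$
Choose $y_0>0$ so small that the right side is at least $\kappa\rho_n/2$. If $y_n<-y_0$, then $S(y_n)$ is already at its minimum and cannot decrease.

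Together with (5.2), this shows that the stopped $S(y_n)$ is a bounded submartingale. So on the event of no stopping it converges, and
$$\sum\rho_nI_{\{-y_0\le y_n\le0\}}<\infty .$$
If its limit exceeds $-y_0/2$, then $y_n>-y_0$ eventually, and (5.1) is contradicted.

If the limit equals $-y_0/2$, the constraint is eventually held forever. Its slack is then nondecreasing and at most $v_n$, so it is eventually always zero. But each held step raises the slack with conditional probability at least $\kappa$. So this case has probability zero. Q.E.D.

## 6. Proof of Theorem 3.3

Since $q$ is linear,
$$\phi_{n+1}=[1-a_nk(1+bD_n)]\phi_n+bF_n$$
exactly. For large $n_0$, it follows that $\phi_n>0$ for all $n$. So rule (b) is never used, and $X_n>-bZ_n$. It suffices to show that, with probability tending to 1, $Z_n\le v_n+\ell_n$ for all $n$.

1°. *One excursion.* Let $n$ be a release time, that is, a free step which follows a held one. Then $Z_n-v_n=o(a_n)$.

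The difference quotients of $f$ are bounded by 1, and $\phi_l>0$. So until the next hold, $Z_l-v_l$ is at most $\hat Z_l$, where
$$\hat Z_n=Z_n-v_n,\qquad \hat Z_{l+1}=\hat Z_l+Ka_l+d_l\zeta_l,\qquad \zeta_l=\frac{b\,\xi_l}{2(1+b^2)}.$$
Put $\hat y_l=\hat Z_l/\ell_l$, and let $\tau$ be its first exit time from $(0,1]$. It is finite w.p.1, since $\sum c_l^2=\infty$.

Note that $1/l=o(c_l^2)$. So before $\tau$, the increment of $\hat y_l$ is conditionally Gaussian, with mean $O(c_l^2)$ and variance at least $\kappa c_l^2$. Hence $e^{-K_2\hat y_l}$, stopped at $\tau$, is a submartingale for a large constant $K_2$.

The undershoot satisfies $\hat y_\tau^-\le K\sup_{l\ge n}c_l(1+|\zeta_l|)$. A union bound on the Gaussian tails therefore gives uniform integrability, and also
$$E_n(e^{K_2\hat y_\tau^-}-1)\le Kc_n\log n .$$
By optional stopping,
$$1-o(c_n)\le1-(1-e^{-K_2})P_n\{\hat y_\tau>1\}+Kc_n\log n .$$
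So the excursion takes $Z_l$ above $v_l+\ell_l$ with conditional probability at most $Kc_n\log n$.

2°. *The number of releases.* Consider the indices $2^j\le n<2^{j+1}$. With conditional probability at least $\kappa$, the step at a release time gives $Z_{n+1}\le(v_n-d_n)^+$. The gap below the tolerance is then at least $\kappa\min(v_n,d_n)$.

By (2.3), the constraint is then held for at least $\kappa2^{jN}$ steps, or to the end of the block. So the expected number of releases in the block is at most $K(1+2^{j(1-N)})$.

Combining 1° and 2°, the probability of ever having $Z_n>v_n+\ell_n$ is at most
$$K\sum_{2^{j+1}>n_0}j\,2^{-j\gamma}(1+2^{j(1-N)}).$$
This tends to zero as $n_0\to\infty$, because $N>1-\gamma$. Q.E.D.

## 7. Proof of Theorem 3.4

Here $h=0$, so Lemma 4.2(i) gives $\bar D=I$. The limit paths satisfy
$$\dot x=-f_x-\Phi'(\lambda_I+k\phi),\qquad \dot z=-(b\lambda_I+k\phi)+R,\qquad z'R=0.\tag{7.1}$$

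(a) If $x\equiv\bar x$, the equation for $z$ is a reflected linear equation with contraction rate $kb$. It has just one solution which is bounded on the whole line, and that solution is a constant $\bar z$. So $Z_n\to\bar z$.

Now (4.4) gives $R=k(I+G/b)\phi$, which yields the last two assertions. Substituting this into $\dot z=0$ gives $\lambda_I+k\phi=k(I+G/b^2)\phi$. The first assertion is then $\dot x=0$.

(b) Put
$$\mathcal E=f+\tfrac k2\phi'(I+G)\phi,\qquad \mu=k(I+G)\phi,\qquad e=f_x+\Phi'\mu .$$
Then $e$ and $\mu$ are the gradients of the convex function $\mathcal E$ in $x$ and in $z$. Also $\lambda_I+k\phi=\mu-(I+G)^{-1}\Phi e$. So (7.1) becomes
$$e=-(I+\Phi'\Phi)\dot x,\qquad \mu=R-\dot z-\Phi\dot x .$$
Since $\dot z^i=0$ a.e. on $\{z^i=0\}$, we have $\dot z'R=0$ a.e. Therefore
$$\dot{\mathcal E}=-|\dot x|^2-|\Phi\dot x|^2-\dot z'\Phi\dot x-|\dot z|^2\le-|\dot x|^2-\tfrac12|\dot z|^2 .$$
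If $\mathcal E$ is constant along a path, then $e=0$, $\mu=R\ge0$ and $z'\mu=0$. These are the conditions for a minimum of $\mathcal E$ over $z\ge0$. By (L2), every limit path lies at the minimum, and the minimizing $x$ is unique. Q.E.D.

## 8. Proof of Theorem 3.5

Write $\pi=\bar D$ for the free share of time. The main point is the identity
$$H(1-\pi)=hR\quad\text{a.e.}\tag{8.1}$$
By (4.4), bounded paths on the whole line have $\phi\ge0$. Almost everywhere on $\{\phi=0\}$, (4.4) gives $R=0$, and Lemma 4.2(i) then gives $\pi=1$. So it is enough to prove (8.1) on intervals where $\phi>0$. In the corresponding windows, only rules (a) and (c) are used.

Put $y_n=Z_n/d_n$. At a free step,
$$\hat y_n=y_n+\zeta_n+O(c_n),\qquad F_n=d_n\hat y_n^-,\qquad y_{n+1}=\hat y_n^+\,d_n/d_{n+1}.$$
Here $\zeta_n$ is $N(0,2H^2)$, and the $O(c_n)$ term is determined by the past.

1°. *Little free time is spent near zero.* Let $\chi(y)=e^{-y}$ for $y\ge0$, and $\chi(y)=1-y$ for $y<0$. This function is convex, and
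$$\chi(y+u)\ge\chi(y)+\chi'(y)u+\kappa e^{-y}I_{\{1\le u\le2\}},\qquad y\ge0 .$$
Also $\chi(\hat y_n)=\chi(\hat y_n^+)+F_n/d_n$. So, for large $n$,
$$E_n\{d_n[\chi(y_{n+1})-\chi(y_n)]+F_n\}\ge\kappa d_ne^{-y_n}I_{\{\rm free\}}-Kd_n/n .$$
At held steps this is true because $\chi$ is 1-Lipschitz.

Sum over a window. The terms in $\chi$ contribute $o(1)$, by summation by parts, and the total push is bounded. With (4.1), we get
$$\sum_{\rm free}d_ne^{-y_n}\le K.\tag{8.2}$$

2°. *The total push.* For a random walk with $N(0,2H^2)$ steps started at $y$, let $u(y)$ be the mean depth below zero at its first entry into $(-\infty,0]$. Thus $u(y)=-y$ for $y\le0$. Put $U(y)=Eu(y+\zeta_n)$, so that $U=u$ on $(0,\infty)$.

We use two classical facts [12, Chapters XI, XII and XVIII.5].

- A symmetric continuous walk with step variance $\varsigma^2$ has mean ladder height $\varsigma/\sqrt2$. Hence $U(0)=H$.
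- The ladder heights of a Gaussian walk are nonlattice with finite variance. By the renewal theorem, $u$ is bounded on $(0,\infty)$ and has a finite limit at $\infty$.

Since $U$ is a Gaussian convolution of $u$, its derivative is bounded and tends to zero at $+\infty$.

Let $U_n=U(y_n)I_{\{y_n>0\}}$. At a free step,
$$U_{n+1}+F_n/d_n=u(\hat y_n)+[U(y_{n+1})-U(\hat y_n)]I_{\{\hat y_n>0\}}.$$
Now $E_nu(\hat y_n)=U(y_n+O(c_n))$. On $\{\hat y_n>0\}$, we have $d_n|y_{n+1}-\hat y_n|\le Ka_nZ_{n+1}$. Consequently
$$|E_n\{d_n(U_{n+1}-U_n)+F_n\}|\le a_n\,e(y_n),$$
where $e(\cdot)$ is bounded and tends to zero at infinity. Since $a_n=c_nd_n$, (8.2) shows that the right side sums to $o(1)$ over the free steps of a window.

At a held step, $F_n=o(a_n)$. The quantity $d_n(U_{n+1}-U_n)$ is $(H+o(1))d_n$ if $Z_n=0$, and is $o(a_n)$ otherwise.

Over a window, $\sum d_n(U_{n+1}-U_n)=o(1)$ by summation by parts. Using (4.1), we conclude that
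$$\sum F_n=(H+o(1))\sum_{Z_n=0}d_n+o(1).\tag{8.3}$$

3°. *The total held time.* A hold which begins at $Z_n=0$ lasts for time $(1+o(1))v_n/w_n=(h+o(1))d_n$.

Any other hold lasts for time at most $Kd_n$. Such a hold begins after free step $n$ with conditional probability at most $K(v_n/d_n)e^{-y_n}$. Since $v_n=o(d_n)$, (8.2) and (4.1) show that these holds contribute $o(1)$. Thus
$$\sum_{\rm held}a_n=(h+o(1))\sum_{Z_n=0}d_n+o(1).$$
With (8.3), this proves (8.1).

4°. *The limit equations.* Put $B=b^2/(G+b^2)$. Write $f_x=f_T-\mu q_x$, where $f_T\perp q_x$ and $\mu=\mu(x)$ is a scalar. Then (4.3) reads
$$\dot x=-f_T+(\pi B\mu-k\phi)q_x,\qquad \dot z=-\pi m+R,\qquad m=b(1-B)\mu+k\phi .$$
On $\{z>0\}$, we have $\pi=1$ and $\dot\phi=-k(G+b)\phi$.

Almost everywhere on $\{z=0\}$, we have $R=\pi m$. By (8.1), $\pi>0$, so $m\ge0$ and $\pi=H/(H+hm)$. There
$$\dot\phi=G(\pi B\mu-k\phi).$$
Since $\mu$ is bounded, $\pi B\mu\le ku_*-\kappa$. So on both sets, $\phi$ decreases at a definite rate whenever it is near or above $u_*$. All limit paths therefore have $\phi\le u_*-\kappa$.

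Substituting for $\pi$ now shows that, on $\{z=0\}$,
$$\dot\phi=\frac{GHB(1-\phi/u_*)}{H+hm}\,[\mu-\psi(\phi)].\tag{8.4}$$

5°. *A Liapunov function.* Let $\mathcal E=f(x)+\Psi(\phi)$. Since $\phi\ge q^+$, we have $\mathcal E\ge f+\Psi(q^+)$.

On $\{z=0\}$, (8.4) gives
$$\dot{\mathcal E}=-|f_T|^2-[\mu-\psi(\phi)]\dot\phi\le0 .$$
On $\{z>0\}$, the inequality $\psi(\phi)\ge k\phi/B$ gives
$$\dot{\mathcal E}\le-|f_T|^2-G(B\mu^2-k\phi\mu+k^2\phi^2/B),$$
and the last quadratic form is positive definite.

So where $\dot{\mathcal E}=0$, there are two possibilities. Either $z=0$ and $f_x+\psi(q)q_x=0$, or $z>0$, $\phi=0$ and $f_x=0$. In both cases $x$ minimizes the strictly convex function $f+\Psi(q^+)$, and $\mathcal E$ equals the minimum value. The theorem follows from (L2). Q.E.D.

## 9. An Example. Conclusions

Let $f(x)=(x-1)^2/2$, $q(x)=x$ and $b=k=1$, with independent $N(0,\sigma^2)$ noise. The solution is $0$.

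Here $P(\Omega_0)=1$ for $\mathcal X=[-2,2]$, as we now check. The recursion for $\phi_n$ in Section 6 gives $\liminf\phi_n\ge0$. When $X_n\ge1$, its mean increment is at most $-a_n(1+o(1))$. At a free step,
$$E_ng_n=(\phi_n+Z_n+1)/2+o(1).$$
The first argument in the proof of Lemma 4.1 now gives $\limsup X_n\le1$ and $\limsup Z_n\le1$. Finally, $X_n=\phi_n-Z_n$ gives $\liminf X_n\ge-1$.

So the following limits hold w.p.1, from any initial state.

| Parameters | Limit of $X_n$ |
|---|---|
| $N<\gamma$, including $v_n\equiv0$ | $1/3$ |
| $N=\gamma$ | the positive root of $\eta x^2+(3+\eta)x=1$, where $\eta=4\sqrt2\,h/\sigma$ |
| $N>\gamma$ | $0$ |

The simulations in [1] used $\alpha=5/6$ and $\gamma=1/6$. The text and Table 5.1 there give different exponents for $v_n$ and $w_n$. For $V>0$ they lead to $N=1/2$ and $N=1/3$, both of which are in the correct range.

For $V=0$, the one constraint formula after Theorem 3.4 suggests a violation of about $0.02$ on their test problem, taking $k=8$ and $b=1$. The standard deviation implied by their table at $n=500$ is about $0.13$, so an error of this size would have been hard to see. This comparison is only indicative, since those runs also used adaptive gains, switched weights and two further constraints.

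Two matters remain open. We have not shown that (A5) can be dropped when several multipliers are nonzero and $b$ is not small. We also give no rates of convergence in the range $\gamma<N\le1-\gamma$.
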